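# A short proof of spurious minima in the separation of two bimodal sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pham and Vrins proved that the mutual information and negentropy criteria have spurious local optima for two independent sources, each an equal mixture of normal densities with means ±1 and a small enough common standard deviation σ. This letter gives a simpler proof, with the same exact location of the optima and no orthogonality constraint. An identity reduces both criteria to an entropy depending on one angle, and dominated convergence gives the sign of its second derivative. A separate estimate shows that σ ≤ 1/3 is small enough.**

***Index Terms*—Blind source separation. Entropy. Mutual information. Negentropy. Spurious minima.**

## I. Introduction

In blind separation of two sources, one observes $\mathbf X=\mathbf{AS}$, where $\mathbf S=[S_1\ \ S_2]^{\mathrm T}$ has independent components and $\mathbf A$ is an unknown invertible matrix. One method seeks an invertible matrix $\mathbf B$ for which the components of $\mathbf Y=\mathbf{BX}$ have the smallest mutual information
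$$I(\mathbf B)=H(Y_1)+H(Y_2)-H(\mathbf Y),$$
where $H$ is the differential entropy. Another seeks a vector $\mathbf b\ne\mathbf 0$ for which $\mathbf b^{\mathrm T}\mathbf X$ has the largest negentropy
$$J(\mathbf b)=\tfrac12\log[2\pi e\,\mathrm{var}(\mathbf b^{\mathrm T}\mathbf X)]-H(\mathbf b^{\mathrm T}\mathbf X).$$
A local optimum is called spurious if its outputs are still mixtures of the sources.

Such optima were seen in simulations with multimodal sources [1]. Pham and Vrins [2] proved that they occur for the density
$$p_S(s)=\frac1{2\sigma}\Big\{\phi\Big(\frac{s+1}{\sigma}\Big)+\phi\Big(\frac{s-1}{\sigma}\Big)\Big\},\tag{1}$$
where $\phi$ is the standard normal density. Their result can be stated as follows.

*Theorem:* Let $S_1,S_2$ be independent with density (1), and put
$$\mathbf B_*=\begin{bmatrix}1&1\\-1&1\end{bmatrix}\mathbf A^{-1},$$
whose outputs are $S_1+S_2$ and $S_2-S_1$. For all sufficiently small $\sigma>0$:

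(i) $\mathbf B_*$ is a local minimum of $I$ among all invertible matrices, strict up to scaling of the rows;

(ii) each row of $\mathbf B_*$ is a local maximum of $J$, strict up to scaling.

None of these optima is global.

The proof in [2] starts from a general second order expansion of the entropy of a perturbed variable [3], and expands each criterion with it. It then computes the derivative of a score function and a conditional second moment through three posterior weights. The resulting integral is split at a point depending on $\sigma$ and bounded with a normal tail estimate.

Later work [4], [5] covers more general multimodal sources. In particular, [5] approximates the entropy by keeping one mixture component near each mode. This gives a local minimum of the entropy that *converges* to the expected direction as $\sigma\to0$ [5, Lemma 3], but does not locate it exactly.

We keep from [2] the use of symmetry and of the second derivative test. We apply the one-component idea of [4], [5] to the second derivative of the entropy, written so that no derivative falls on the logarithm of the density. That logarithm has an immediate bound, uniform in $\sigma$, so one can pass to the limit under the integral. The expansion of [3], the matrix Hessian, score functions, conditional moments and tail estimates are then all unnecessary. The whole proof consists of identity (2), Lemma 1 and their direct consequences.

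## II. Spurious minima of the mutual information

### A. Reduction of the criterion to one angle

Put
$$Z_\theta=\cos\theta\,S_1+\sin\theta\,S_2,\qquad h(\theta)=H(Z_\theta).$$
The function $h$ has period $\pi/2$, because $(S_2,-S_1)$ is distributed as $(S_1,S_2)$.

Write the $k$-th row of $\mathbf{BA}$ as $\rho_k[\cos\theta_k\ \ \sin\theta_k]$ with $\rho_k>0$. A change of variables gives
$$H(Y_k)=h(\theta_k)+\log\rho_k,\qquad H(\mathbf Y)=2h(0)+\log|\rho_1\rho_2\sin(\theta_2-\theta_1)|.$$
Therefore
$$I(\mathbf B)=h(\theta_1)+h(\theta_2)-2h(0)-\log|\sin(\theta_2-\theta_1)|.\tag{2}$$
This is the two-source form of Cardoso's decomposition of mutual information into non-Gaussianity and correlation terms [6].

At $\mathbf B_*$ the angles are $\pi/4$ and $3\pi/4$. The term $-\log|\sin(\theta_2-\theta_1)|$ vanishes there and is nonnegative everywhere, so
$$I(\mathbf B)-I(\mathbf B_*)\ \ge\ [h(\theta_1)-h(\pi/4)]+[h(\theta_2)-h(3\pi/4)].\tag{3}$$
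By periodicity, it remains to show that $h$ has a strict local minimum at $\pi/4$.

### B. Existence of the spurious minimum

The following lemma is proved in the Appendix.

*Lemma 1:* For independent sources with density (1), $h$ is twice continuously differentiable, $h'(\pi/4)=0$, and
$$\sigma^2h''(\pi/4)\to1\quad\text{as }\sigma\to0.$$

For small $\sigma$, the points $\pi/4$ and $3\pi/4$ are thus strict local minima of $h$. If $\mathbf B$ is close to $\mathbf B_*$, its angles can be taken close to these two values. Then (3) gives $I(\mathbf B)\ge I(\mathbf B_*)$, with equality only if the angles are those of $\mathbf B_*$. This proves (i). As $I$ is unchanged by permuting or rescaling rows, the same holds for every matrix obtained from $\mathbf B_*$ in this way.

The outputs of $\mathbf B_*$ are dependent, since
$$\mathrm{cov}(Y_1^2,Y_2^2)=2\{\mathrm E(S_1^4)-3[\mathrm E(S_1^2)]^2\}=-4.$$
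Hence $I(\mathbf B_*)>0=I(\mathbf A^{-1})$, and the minimum is not global.

The next lemma is not needed for the Theorem. It makes the range of $\sigma$ explicit.

*Lemma 2:* For the same sources, let $\sigma^2\le1/2$ and $x=1/(4\sigma^2)$. Then
$$|\sigma^2h''(\pi/4)-1|\le2\sqrt2\,(1+x)e^{-x}.$$

The bound decreases in $x$ and is below $0.97$ at $x=9/4$. So the Theorem holds whenever $0<\sigma\le1/3$. The lemma also gives $1+h''(\pi/4)=1+\sigma^{-2}+o(1)$. This is the asymptotic statement of [2, Lemma 2], where the left side is expressed through a score function. The threshold near $0.63$ reported in [2] is a numerical finding, and is proved neither there nor here.

## III. Spurious maxima of the negentropy

Write $\mathbf b^{\mathrm T}\mathbf A=\rho[\cos\theta\ \ \sin\theta]$ with $\rho>0$. Since $Z_\theta$ has variance $1+\sigma^2$ for every $\theta$,
$$J(\mathbf b)=\tfrac12\log[2\pi e(1+\sigma^2)]-h(\theta).$$
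Statement (ii) follows, because $\pi/4$ and $3\pi/4$ are strict local minima of $h$ for small $\sigma$. These maxima of $J$ are not global, since (2) gives $2h(\pi/4)-2h(0)=I(\mathbf B_*)>0$. This completes the proof of the Theorem.

Identity (2) also explains why [2] finds the same condition for both criteria. When $\theta_2=\theta_1+\pi/2$, it reads $I(\mathbf B)=2h(\theta_1)-2h(0)$. Together with (3), this shows that, for every $\sigma>0$, the matrix $\mathbf B_*$ is a local minimum of $I$ if and only if its rows are local maxima of $J$. As $I\ge0$, it also gives the known fact that $h\ge h(0)$, so the sources themselves maximize the negentropy globally.

## IV. Conclusion

For two independent sources with density (1) and small $\sigma$, the spurious optima of both criteria come from one fact about a mixture of four normal densities. At $\theta=\pi/4$, two of the four centers coincide. A rotation separates them, which contributes about $\sigma^{-2}$ to the second derivative of the entropy. The other two centers move only at second order, and their contribution is negligible in comparison.

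## Appendix: Proofs of Lemmas

### Proof of Lemma 1

Each source is distributed as a fair random sign plus independent normal noise of variance $\sigma^2$. For $\theta=\pi/4+\alpha$, the four numbers $\pm\cos\theta\pm\sin\theta$ are $\pm\sqrt2\sin\alpha$ and $\pm\sqrt2\cos\alpha$. So, with $r=\sqrt2/\sigma$, the variable $Z_\theta/\sigma$ has density
$$f_\alpha(y)=\frac14\sum_{\pm}\big[\phi(y\pm r\sin\alpha)+\phi(y\pm r\cos\alpha)\big],$$
and $h(\pi/4+\alpha)=\log\sigma-\int f_\alpha\log f_\alpha$.

Let dots denote derivatives in $\alpha$. The first two derivatives of $f_\alpha\log f_\alpha$ are
$$\dot f_\alpha(1+\log f_\alpha)\qquad\text{and}\qquad\ddot f_\alpha(1+\log f_\alpha)+\dot f_\alpha^2/f_\alpha.$$
The four centers and their derivatives are bounded by $r$. Hence, for fixed $r$ and uniformly in $\alpha$, we have $f_\alpha(y)\le e^{r|y|}\phi(y)$, while $|\dot f_\alpha|/f_\alpha$, $|\ddot f_\alpha|/f_\alpha$ and $|\log f_\alpha|$ are $O(1+y^2)$. So $h$ is twice continuously differentiable, and we may differentiate under the integral.

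Since $f_\alpha$ is even in $\alpha$, we have $\dot f_0=0$, and so $h'(\pi/4)=0$. Further,
$$p(y):=f_0(y)=\tfrac12\phi(y)+\tfrac14[\phi(y-r)+\phi(y+r)],$$
$$\ddot f_0(y)=\tfrac{r^2}{2}\phi''(y)+\tfrac r4[\phi'(y-r)-\phi'(y+r)].$$
As $\int\ddot f_0=0$, we get $h''(\pi/4)=-\int\ddot f_0\log p$. The two terms in $\phi'$ contribute equally, because $p$ is even. Dividing by $r^2/2=\sigma^{-2}$ gives
$$\sigma^2h''(\pi/4)=-\int\phi''(z)\log p(z)\,dz-\frac1r\int\phi'(z)\log p(z+r)\,dz.\tag{4}$$

Now let $r\to\infty$. Both $p(z)$ and $p(z+r)$ lie between $\phi(z)/4$ and $1$. Their logarithms are therefore bounded in absolute value by $3+z^2/2$, *whatever the value of $r$*. The last term of (4) is thus $O(1/r)$. In the first term, $p(z)\to\phi(z)/2$ for each $z$. Dominated convergence and two integrations by parts give
$$\sigma^2h''(\pi/4)\to-\int\phi''\log(\phi/2)=-\int\phi\,(\log\phi)''=1.\qquad\blacksquare$$

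### Proof of Lemma 2

Here $r\ge2$ and $x=r^2/8\ge1/2$. Put
$$a(z)=\log\frac{2p(z)}{\phi(z)}=\log\Big[1+\frac{\phi(z-r)+\phi(z+r)}{2\phi(z)}\Big],$$
$$b(z)=\log\frac{4p(z+r)}{\phi(z)}=\log\Big[1+\frac{2\phi(z+r)+\phi(z+2r)}{\phi(z)}\Big].$$
Since $\int\phi'\log(\phi/4)=0$ by parity, (4) becomes
$$\sigma^2h''(\pi/4)-1=\int(1-z^2)\phi(z)a(z)\,dz+\frac1r\int z\,\phi(z)b(z)\,dz.\tag{5}$$

We use the standard Bhattacharyya device of bounding an overlap by a geometric mean. For $u,v\ge0$ one has $\log(1+u+v)\le\sqrt{u+v}\le\sqrt u+\sqrt v$. Also $\sqrt{\phi(z)\phi(z+d)}=e^{-d^2/8}\phi(z+d/2)$. Hence
$$0\le\phi(z)a(z)\le e^{-x}[\phi(z-r/2)+\phi(z+r/2)]/\sqrt2,$$
$$0\le\phi(z)b(z)\le\sqrt2\,e^{-x}\phi(z+r/2)+e^{-4x}\phi(z+r).$$

The first term of (5) is thus a difference of two nonnegative numbers, each at most
$$\sqrt2\,(1+r^2/4)e^{-x}=\sqrt2\,(1+2x)e^{-x}.$$
Since $\int|z|\phi(z+d)\,dz\le\sqrt{1+d^2}$, the second term has absolute value at most
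$$e^{-x}\sqrt{\tfrac12+2r^{-2}}+e^{-4x}\sqrt{1+r^{-2}}\ \le\ \Big(1+\tfrac{\sqrt5}{2}e^{-3/2}\Big)e^{-x}\ \le\ \sqrt2\,e^{-x}.$$
Adding the two bounds proves the lemma. ∎
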